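# On rooted $k$-node-connectivity in quasi-bipartite digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed Min-Cost Rooted Subset $k$-Node-Connection problem we seek a cheapest subgraph of an $n$-node simple digraph that has $k$ internally node disjoint paths from a root $r$ to each terminal in a set $T$. We study quasi-bipartite instances, where each positive cost edge touches $T\cup\{r\}$. For edge disjoint paths such instances admit ratio $O(\ln k\ln|T|)$ [3, 18], but the usual reduction from nodes to edges destroys quasi-bipartiteness. We show that the two versions really differ. For $k\ge2$ we give a randomized algorithm for the node version with ratio $O(k+\ln k\ln n)$. Its ratio is $O(k/\ln k)$ when $k=\Omega(\ln^a n)$ for a fixed $a>1$. For $k=\Theta(\ln^a n)$ this is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if the whole graph is quasi-bipartite and the connectivity has to rise only by one.

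## 1 Introduction

Graphs in this paper are directed and costs are nonnegative. Our subject is the following problem.

> **Min-Cost Rooted Subset $k$-Node-Connection**
>
> *Input:* A simple digraph $G=(V,E)$ on $n$ nodes with edge costs $c$, terminals $T\subset V$, a root $r\notin T$, and an integer $k$.
>
> *Output:* A cheapest subgraph with $k$ internally node disjoint $rt$-paths for every $t\in T$.

We assume that the instance is feasible. We also assume that the zero cost edges already contain $k_0<k$ such paths to every terminal, where $k_0=0$ is allowed. An edge set is **quasi-bipartite** if each of its edges has its head or its tail in $T\cup\{r\}$. We write $H(k)=1+1/2+\dots+1/k$.

For edge disjoint paths in a quasi-bipartite graph, Chan, Laekhanukit, Wei and Zhang [3] achieved ratio $O(\ln k\ln|T|)$. Nutov [18] obtained ratio $4H(k-k_0)(1+\ln|T|)$ by a greedy algorithm, assuming only that the positive cost edges are quasi-bipartite.

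In general digraphs the node version reduces to the edge version by splitting nodes. As remarked in [18], this reduction loses quasi-bipartiteness. We ask whether this is only a defect of the reduction, or whether the node version is harder. One might expect the former: if all positive cost edges have their *heads* in $T$, then both versions can be solved in polynomial time, by a theorem of Frank [7].

It turns out that node disjointness adds a term of about $k/\ln k$ to the ratio. Let $\tau$ be the optimal value of the standard cut LP, stated in (1) below, and let
$$\Phi(k,z)=z+\frac{k}{\ln(2+k/z)}\ .$$

**Theorem 1.** *If the positive cost edges are quasi-bipartite, then a randomized algorithm finds in expected polynomial time a feasible solution of cost*
$$O(\tau)\cdot\min\big\{\Phi\big(k,\,H(k-k_0)\ln n\big),\ \ H(k-k_0)\cdot\Phi(k,\,1+\ln|T|)\big\}\ .$$

**Corollary 1.** *If the positive cost edges are quasi-bipartite, then the problem admits the following randomized approximation ratios:*

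- *$O(k+\ln k\ln n)$ for all $k\ge 2$;*
- *$O(k/\ln k)$ if $k=\Omega(\ln^a n)$ for a fixed $a>1$;*
- *$O(H(k-k_0)\ln|T|)$ if $k=O(\ln|T|)$;*
- *$O(k+\ln|T|)$ if $k_0=k-1$.*

The problem contains Set Cover, so for constant $k$ a lower bound in terms of $k$ alone is immediate. The next theorem concerns values of $k$ well above $\ln n$.

**Theorem 2.** *The following hold even if the whole graph is quasi-bipartite, all costs are $0$ or $1$, and $k_0=k-1$.*

1. *Fix $a>1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm has ratio $k/(200\ln k)$ on instances with $k=\Theta(\ln^a n)$.*
2. *Fix $0<\epsilon<1$. Unless NP has randomized quasi-polynomial time algorithms, the same is true for instances with $k\ge 2^{\ln^{1-\epsilon}n}$.*
3. *The cut LP has integrality gap at least $k/(200\ln k)$ on an infinite family of instances with $n=k^{O(1)}$.*

Thus, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for $k=\Theta(\ln^a n)$ with $a>1$ the approximation threshold of the node version is $\Theta(k/\ln k)$. In the same range the edge version admits ratio $O(\ln n\ln\ln n)$. We do not claim that Theorem 1 is tight for all smaller $k$. Unlike the algorithm of [18], ours solves an LP, and it does not handle abstract supermodular functions.

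Our algorithm buys a random sample of edges and then runs the greedy algorithm of [18], which goes back to Klein and Ravi [12]. The scaling over connectivity levels is the standard one of [9]. Independent sampling from a flow LP was used for directed spanners in [5, 2]. A union bound over cuts, as in [2], shows that a unit flow through $k$ nodes retains a path when it is oversampled by a factor $O(k)$.

We need two further facts. First, a factor $O(k/\ln k)$ suffices, and the failure probability is very small (Lemma 4). Second, one sample serves many greedy steps, although these steps depend on the sample (Lemma 2).

The hardness proof combines padding paths, as in [13, 4], with hashing of labels, as in the alphabet reduction of [17].

We close this section with other related results. For $k=1$, quasi-bipartite instances admit ratio $O(\ln|T|)$ [8, 11]; see [10] for recent conditional lower bounds for $k=1$ in general digraphs. For general digraphs and general $k$, ratio $|T|$ is trivial, and there are hardness bounds $\Omega(|T|/\ln|T|)$ and $\Omega(2^{k/2}/k)$ unless $\mathrm{NP}=\mathrm{ZPP}$ [16]. Better ratios are known when the paths of an optimal solution are short [15], and when the positive cost edges form a star [14]. For the quasi-bipartite node version with general $k$, we are not aware of an earlier ratio polynomial in $k$ and $\ln n$, or of an earlier lower bound beyond that of Set Cover.

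## 2 The algorithm (Theorem 1)

Delete the edges entering $r$. For every $v\ne r$ add a node $v'$ and a zero cost edge $vv'$, and let the edges that left $v$ leave $v'$ instead. We now need $k$ edge disjoint $rt$-paths for each $t\in T$.

In Sections 2 and 3, $G=(V,E)$ denotes this split graph, while $n$ keeps its original value. Thus $|T|<n$ and $|E|<n^2$. Every positive cost edge has its head in $T$, or has tail $r$, or has tail $u'$ for some $u\in T$.

A set $A\subseteq V\setminus\{r\}$ is a **cut** if it contains a terminal, and an **$rt$-cut** if it contains $t$. Let $d_I(A)$ be the number of edges of $I$ that enter $A$, and let $d_x(A)$ be the sum of $x_e$ over all edges that enter $A$. Fix an optimal solution $x$ of
$$\tau=\min\{c\cdot x:\ d_x(A)\ge k\text{ for every cut }A,\ \ 0\le x\le 1\}\ .\tag{1}$$
We assume $\tau>0$, since otherwise the zero cost edges form a feasible solution.

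We will use the following identity. Suppose that we reverse $\ell$ edge disjoint $rt$-paths contained in $I$. Each path enters an $rt$-cut $A$ once more than it leaves it. So after the reversal,
$$\text{exactly } d_I(A)-\ell \text{ edges of } I \text{ enter } A.\tag{2}$$

For $I\subseteq E$ let $\lambda(I)$ be the minimum of $d_I(A)$ over all cuts, and let $\mathcal F$ be the family of cuts that attain it. By submodularity, if two members of $\mathcal F$ share a terminal, then their union and intersection are in $\mathcal F$. The inclusion minimal members of $\mathcal F$ are its **cores**, and $\nu(I)\le|T|$ denotes their number. For a core $C$, the family $\mathcal F(C)$ consists of the members of $\mathcal F$ that contain no other core. An edge set **covers** a family if each member of the family is entered by one of its edges.

**Lemma 1** ([18]). *Each family $\mathcal F(C)$ has a unique maximal member $M_C$, and the sets $M_C\cap T$ are pairwise disjoint. If $S$ covers $\mathcal F(C)$ for every $C$ in a set $\mathcal C$ of cores, then the members of $\mathcal F$ not entered by $S$ form a family with at most $\nu(I)-|\mathcal C|/2$ cores.*

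Suppose that $\lambda(I)<k$. For each core $C$ fix a terminal $t_C\in C$. Obtain $G_C$ from $G$ by reversing $\lambda(I)$ edge disjoint $rt_C$-paths of $I$ and giving cost $0$ to all edges of $I$. Let $p_C(v)$ be the distance from $v$ to $t_C$ in $G_C$.

A **star** consists of an edge $e=uv\in E\setminus I$ and a nonempty set $\mathcal C$ of cores, such that $u\notin M_C$ and $p_C(v)<\infty$ for all $C\in\mathcal C$. Its **density** is
$$\frac{c(e)+\sum_{C\in\mathcal C}p_C(v)}{|\mathcal C|}\ .$$
To **buy** the star is to add to $I$ the edge $e$ and, for each $C\in\mathcal C$, a shortest $vt_C$-path of $G_C$. By (2), no edge of $I$ enters a member of $\mathcal F(C)$ in $G_C$. Hence the new edges cover $\mathcal F(C)$ for all $C\in\mathcal C$. A star always exists, because $G_C$ contains an $rt_C$-path.

The following lemma is proved in Section 3.

**Lemma 2.** *Let $I_0\subseteq E$ contain all zero cost edges, let $\ell<k$ be an integer with $0\le\ell\le\lambda(I_0)$, and let $D=k-\ell$. For an integer $0\le j\le D/2$ and a real $\rho\ge2$ put*
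$$\Lambda=\frac{32k}{\ln\rho}+16\rho\ln\big(8|T|^2n^{4j}\big)\ .$$
*Let $R$ contain each edge $e$ independently with probability $\min\{1,\Lambda x_e/D\}$. Then with probability at least $3/4$, every $I\supseteq I_0\cup R$ with $\lambda(I)\le\ell+j$ has a star of density at most*
$$\frac{2^{16}\rho^6}{D}\cdot\frac{\tau}{\nu(I)}\ .$$

We now deduce Theorem 1. The parameters $\rho$ and $j$ of the algorithm are chosen below.

> **Algorithm 1: Sample-and-Augment**
>
> 1. Let $I$ be the set of zero cost edges, and let $\ell\leftarrow k_0$.
> 2. While $\ell<k$, perform the following **phase**.
>    - Set $D\leftarrow k-\ell$ and $I_0\leftarrow I$. Add to $I$ a random set $R$ as in Lemma 2.
>    - While $\lambda(I)\le \ell+j$, buy a star of minimum density.
>    - Set $\ell\leftarrow\ell+j+1$.
> 3. Return $I$.

Consider a phase in which the conclusion of Lemma 2 holds. By Lemma 1, a purchase that lowers the number of cores at the current connectivity level from $\nu$ to $\nu'$ costs at most
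$$\frac{2^{17}\rho^6\tau}{D}\cdot\frac{\nu-\nu'}{\nu}\ \le\ \frac{2^{17}\rho^6\tau}{D}\big(H(\nu)-H(\nu')\big)\ .$$
These bounds telescope on each of the at most $j+1$ levels of the phase. By Markov's inequality, $c(R)\le4\Lambda\tau/D$ with probability at least $3/4$. So with probability at least $1/2$ the phase costs at most
$$\frac{\tau}{D}\Big(4\Lambda+2^{17}(j+1)\rho^6H(|T|)\Big)\ .\tag{3}$$
If it costs more, we undo it and try again.

First take $j=\lfloor D/2\rfloor$ in every phase. Then $D$ drops by more than half each time, so there are $O(H(k-k_0))$ phases and $\sum 1/D\le2$. Summing (3) gives cost $O(\tau)(k/\ln\rho+\rho^6z)$, where $z=H(k-k_0)\ln n$.

Next take $j=0$ in every phase. Then $\sum 1/D=H(k-k_0)$, and the cost is $O(\tau)H(k-k_0)(k/\ln\rho+\rho^6z)$, where now $z=1+\ln|T|$.

In both cases set $\rho=2+(k/z)^{1/12}$. Then $12\ln\rho\ge\ln(2+k/z)$ and $\rho^6z=O(z+\sqrt{kz})=O(\Phi(k,z))$. The cheaper of the two solutions satisfies the bound of Theorem 1.

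## 3 Proof of Lemma 2

Let $L=\Lambda/D$. The conclusion of the lemma is preserved when $R$ grows. We may therefore assume that $R=\{e:\xi_e>0\}$, where the $\xi_e$ are independent Poisson variables with means $Lx_e$.

Call $u\in T$ a **boundary terminal** of a cut $M$ if $u\notin M$ and $u'\in M$. Boundary terminals are the obstacle to the proof of [18]. There, a positive cost edge has both ends in at most one set $M_C$. Here, an edge leaving $u'$ can lie inside every set $M_C$ that has $u$ as a boundary terminal, and the path of a core can use many such edges in series.

### 3.1 Roadmap of the proof

For $u\in T$, let $w(u)$ be the sum of $c(e)x_e$ over the edges that enter $u$ or leave $u'$. Then $w(T)\le2\tau$. For each possible number of cores $\nu\in\{1,\dots,|T|\}$ define
$$\beta=\frac{4\tau}{\nu},\qquad \delta=\frac{96\rho^5\beta}{D},\qquad \Delta=144\rho\,\delta\ .$$
With respect to $\nu$, a terminal $u$ is **heavy** if $w(u)>\rho^4\beta/k$, and a cut $M$ is **cheap** if $w(M\cap T)\le\beta$. For every $t\in T$, fix $\ell$ edge disjoint simple $rt$-paths in $I_0$.

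**(A)** In **Lemma 3** we construct for every $t$ and $\nu$ a small family $\mathcal B(t,\nu)$ of sets of terminals, which does not depend on $R$. For each cheap $rt$-cut that can arise in the phase, one member of this family contains all heavy boundary terminals of the cut.

**(B)** For each triple $(t,\nu,B)$ with $B\in\mathcal B(t,\nu)$ we build an auxiliary graph $J$, as follows.

Let $N$ be obtained from $G$ by reversing the $\ell$ fixed $rt$-paths. Take an $rt$-flow of value $k$ bounded by $x$, subtract the fixed paths, and cancel cycles. This gives an acyclic $rt$-flow $\phi\le1$ of value $D$ in $N$, with $\phi(e)\le x_e$ on unreversed edges. Decompose $\phi$ into $rt$-paths $P$ with values $\phi_P$.

Let $B'=\{u':u\in B\}$. Put $\hat c(e)=0$ if $e$ is reversed or has its tail in $B'$, and $\hat c(e)=c(e)$ otherwise.

For a path $P$ and a uniform $\eta\in[0,\delta]$, consider the longest suffix $Q$ of $P$ with $\hat c(Q)\le\eta$. A pair $(P,Q)$ that occurs with positive probability is a **piece**. Its **mass** is $\phi_P$ times this probability, so the masses are fixed numbers that sum to $D$. If $Q\ne P$, then the edge of $P$ that precedes $Q$ is the **entry edge** of the piece. An edge $e\in P$ is the entry edge with probability at most $\hat c(e)/\delta$. Hence
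$$\text{the pieces with entry edge } e \text{ have total mass at most } x_e\min\{1,\hat c(e)/\delta\}.\tag{4}$$

For every piece, break $Q$ into **segments** at its nodes in $B'$. The **initial** segment runs from the first node of $Q$ to the first node of $Q$ that lies in $B'\cup\{t\}$; it may have no edges. Every other segment runs from a node of $B'$ to the next node of $Q$ in $B'\cup\{t\}$.

The multigraph $J$ has node set $B'\cup\{s,t\}$, where $s$ is new, and one edge for each segment of each piece. This edge joins the ends of the segment, except that the edge of an initial segment has tail $s$. Let $g(a)$ be $L$ times the mass of the piece that contains segment $a$. Then $J$ is acyclic, and $g$ is an $st$-flow of value $\Lambda$ in $J$. For a set $F$ of edges of $N$, let $J_F$ be the subgraph formed by the pieces $(P,Q)$ with $P\cap F=\emptyset$.

**(C)** We give the edges of $J$ random capacities. For initial segments let $X_a=g(a)$. For the other segments let the $X_a$ be independent Poisson variables with means $g(a)$.

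The non-initial segments that start with a given unreversed edge $e$ have total mean at most $Lx_e$, so we can generate their variables by splitting $\xi_e$. Reversed edges belong to $I_0$. Consequently,
$$\text{if } a \text{ is not initial and } X_a>0, \text{ then the first edge of } a \text{ is in } I_0\cup R.\tag{5}$$
We make this coupling separately for each triple; no independence between triples is needed. In **Lemmas 4 and 5** we show that with probability at least $3/4$, all triples satisfy
$$\text{every } st\text{-cut of } J_F \text{ has capacity at least } \frac{\Lambda}{16\rho}, \text{ for all } F \text{ with } |F|\le j,\tag{6}$$
$$\sum_a X_a\,\hat c(a)\le3\Lambda\delta\ .\tag{7}$$

**(D)** Assume (6) and (7) for all triples. Let $I\supseteq I_0\cup R$ have $\lambda(I)\le\ell+j$, and let $\nu=\nu(I)$. Suppose that no star has density at most $\Delta$. In **Lemma 6** we show that if $M_C$ is cheap, then the set
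$$E_C=\{uv\in E\setminus I:\ u\notin M_C,\ p_C(v)\le\Delta\}$$
satisfies $x(E_C)\ge D/(48\rho)$.

**(E)** The sets $M_C\cap T$ are disjoint, so at least $\nu/2$ of the cuts $M_C$ are cheap. Let $\mathcal C_e=\{C:e\in E_C\}$. By (D), $\sum_e x_e|\mathcal C_e|\ge\nu D/(96\rho)$, while $\sum_e x_ec(e)=\tau$. So some edge $e$ with $\mathcal C_e\neq\emptyset$ has $c(e)/|\mathcal C_e|\le96\rho\tau/(D\nu)$, and $e$ forms a star with $\mathcal C_e$. Whether or not the supposition in (D) holds, there is therefore a star of density at most
$$\frac{96\rho\,\tau}{D\nu}+\Delta\le\frac{2^{16}\rho^6\tau}{D\nu}\ ,$$
as Lemma 2 requires.

### 3.2 Implementation

The LP (1) has a polynomial size flow formulation. To find the cores, compute the minimal minimum $rt$-cut of $I$ for each terminal of connectivity $\lambda(I)$, and keep the inclusion minimal ones. A member of $\mathcal F$ contains a core $C'$ exactly when it contains $t_{C'}$. Hence $M_C$ is the maximal minimum cut that separates $t_C$ from $r$ and from all the other nodes $t_{C'}$.

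The values $p_C$ are shortest path distances. For a fixed edge $e=uv$, a best star uses a prefix of the eligible cores sorted by $p_C(v)$. Each purchase adds an edge to $I$, and each phase is attempted at most twice in expectation. The objects of Section 3.1 are used only in the analysis.

### 3.3 Proofs of the lemmas

We begin with part (A).

**Lemma 3.** *For every $t$ and $\nu$ there is a family $\mathcal B(t,\nu)$ of at most $e^{2k/\rho^2}n^{2j}$ subsets of $T$, each of size at most $k$, with the following property. If $M$ is a cheap $rt$-cut and $d_{I_0}(M)\le\ell+j$, then some member of the family contains all heavy boundary terminals of $M$.*

*Proof.* Let $P_1,\dots,P_\ell$ be the fixed $rt$-paths, and put $\sigma=\rho^4$. A terminal $u\ne t$ lies on at most one of these paths, because $uu'$ is the only edge that leaves $u$. On each path, number the heavy terminals other than $t$ backwards from $t$.

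For a vector $(b_1,\dots,b_\ell)$ of nonnegative integers with sum at most $k/\sigma$, take the $(b_i+1)$th heavy terminal of every $P_i$ that has one. Then add any at most $2j$ further terminals. The family consists of all sets obtained in this way. Each has size at most $\ell+2j\le k$.

For $0<y<1$, the sum of $y^{b_1+\dots+b_\ell}$ over all nonnegative integer vectors is $(1-y)^{-\ell}$. Taking $y=1/(\sigma+1)$ shows that the number of our vectors is at most
$$y^{-k/\sigma}(1-y)^{-k}\le\big(e(\sigma+1)\big)^{k/\sigma}\le e^{2k/\sqrt\sigma}\ .$$
There are at most $n^{2j}$ choices of the further terminals. This proves the bound on the size of the family.

Now let $M$ be as in the statement. Each $P_i$ enters $M$, so at least $\ell-j$ of the paths enter it exactly once. Hence at most $2j$ edges of $I_0$ that enter $M$ lie outside these paths.

If $P_i$ enters $M$ exactly once, let $b_i$ be the number of its heavy terminals in $M\setminus\{t\}$; otherwise let $b_i=0$. Since $M$ is cheap, $\sum b_i\le k/\sigma$.

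Let $u$ be a heavy boundary terminal of $M$. The edge $uu'\in I_0$ enters $M$. If it lies on a path $P_i$ that enters $M$ exactly once, then $u$ is the $(b_i+1)$th heavy terminal of $P_i$. At most $2j$ boundary terminals are not of this kind. ∎

The next two lemmas give part (C). The first one concerns arbitrary acyclic flows.

**Lemma 4.** *Let $g$ be an $st$-flow of value $\mu>0$ in an acyclic multigraph with at most $k$ nodes other than $s$ and $t$.*

1. *If each edge $a$ is open independently with probability $1-e^{-g(a)}$, then the probability that there is no open $st$-path is at most $\exp(-\frac\mu2e^{-2k/\mu})$.*
2. *Let $X_a=g(a)$ for the edges that leave $s$, and let the other $X_a$ be independent Poisson variables with means $g(a)$. The minimum $X$-capacity $\kappa$ of an $st$-cut satisfies $\mathbb E[e^{-\kappa}]\le\exp(-\frac\mu4e^{-4k/\mu})$.*

*Proof.* Delete the edges and nodes that carry no flow, and let $g(u)$ be the flow through an inner node $u$. Put $y(s)=1/2$, and define in topological order
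$$Y(u)=\sum_{a=vu}g(a)y(v),\qquad y(u)=\big(1-e^{-g(u)/2}\big)\frac{Y(u)}{g(u)}\ ,$$
where for $u=t$ only $Y(t)$ is needed. By induction, $y(u)\le1/2$ and $Y(u)\le g(u)/2$.

We first bound $Y(t)$. Walk backwards from $t$ to $s$, always choosing an entering edge with probability proportional to its flow. The walk visits $u$ with probability $g(u)/\mu$. Moreover $Y(t)=\frac\mu2\,\mathbb E\prod_u(1-e^{-g(u)/2})$, where the product is over the visited inner nodes. For $z>0$ we have $-\ln(1-e^{-z})\le 1/(e^z-1)\le1/z$. So by Jensen's inequality,
$$Y(t)\ge\frac\mu2\exp\Big(-\sum_u\frac{g(u)}{\mu}\cdot\frac{2}{g(u)}\Big)\ge\frac\mu2e^{-2k/\mu}\ .$$

Now expose the inner nodes in reverse topological order. Exposing $u$ reveals which edges leaving $u$ are open. Let $Z$ consist of $t$ and the exposed nodes that have an open path to $t$. Let $\Psi$ be the sum of $g(a)y(v)$ over the edges $a$ that go from an unexposed node $v$ into $Z$. Initially $\Psi=Y(t)$.

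We claim that $e^{-\Psi}$ is a supermartingale. Suppose that $u$ is exposed next, and let $\alpha\le g(u)$ be the flow from $u$ into $Z$. Then $\Psi$ loses $\alpha y(u)$, and with probability $1-e^{-\alpha}$ it gains $Y(u)$. So in expectation $e^{-\Psi}$ is multiplied by
$$f(\alpha)=\big(1-e^{-Y(u)}\big)e^{-\alpha(1-y(u))}+e^{-Y(u)}e^{\alpha y(u)}\ .$$
The function $f$ is convex, and $f(0)=1$. Since $e^{Y(u)}-1\le Y(u)e^{g(u)/2}$, we also have
$$f(g(u))=e^{g(u)y(u)-Y(u)}\Big(1+e^{-g(u)}\big(e^{Y(u)}-1\big)\Big)\le\exp\Big(g(u)y(u)-Y(u)+Y(u)e^{-g(u)/2}\Big)=1\ .$$
Thus $f(\alpha)\le1$, which proves the claim.

At the end only $s$ is unexposed, and the flow from $s$ into $Z$ equals $2\Psi$. The conditional probability that no open $st$-path exists is then $e^{-2\Psi}\le e^{-\Psi}$. The unconditional probability is therefore at most $e^{-Y(t)}$, which proves part 1.

Part 2 follows by a thinning argument that is standard in percolation [1]. Given $X$, close each edge $a$ independently, with probability $e^{-X_a/2}$ if $a$ leaves $s$, and with probability $2^{-X_a}$ otherwise. Both probabilities are at least $e^{-X_a}$. So all edges of a minimum cut are closed with conditional probability at least $e^{-\kappa}$. Unconditionally, the edges are closed independently with probabilities $e^{-g(a)/2}$. Now apply part 1 to the flow $g/2$. ∎

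**Lemma 5.** *With probability at least $3/4$, all triples $(t,\nu,B)$ satisfy (6) and (7).*

*Proof.* Fix a triple and a set $F$ of at most $j$ edges. Since $\phi\le1$, the paths that meet $F$ have total value at most $j\le D/2$. Hence $g$ restricted to $J_F$ is a flow of value at least $\Lambda/2$. Lemma 4 and the inequality $8k/\Lambda\le\ln\rho$ give $\mathbb E[e^{-\kappa}]\le e^{-\Lambda/(8\rho)}$. By Markov's inequality, (6) fails for this $F$ with probability at most $e^{-\Lambda/(16\rho)}$. There are at most $n^{2j}$ sets $F$.

Every segment has $\hat c(a)\le\delta$, and $\sum_a g(a)\hat c(a)\le\Lambda\delta$. Using $e^z-1\le2z$ on $[0,1]$, we get $\mathbb E\exp(\sum_aX_a\hat c(a)/\delta)\le e^{2\Lambda}$. So (7) fails with probability at most $e^{-\Lambda}$.

By Lemma 3 and the choice of $\Lambda$, the total failure probability is at most
$$|T|^2\,e^{2k/\rho^2}n^{2j}\cdot2n^{2j}e^{-\Lambda/(16\rho)}\le\frac14\ .\qquad∎$$

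It remains to prove part (D).

**Lemma 6.** *Under the assumptions of (D), if $M_C$ is cheap then $x(E_C)\ge D/(48\rho)$.*

*Proof.* Write $M=M_C$, $t=t_C$ and $p=p_C$. We have $d_{I_0}(M)\le d_I(M)\le\ell+j$. So by Lemma 3 some $B\in\mathcal B(t,\nu)$ contains all heavy boundary terminals of $M$. We work with the triple $(t,\nu,B)$.

Consider an edge with $\hat c(e)>0$ and both ends in $M$. It contributes to $w(u)$ for a terminal $u$ that either lies in $M$ or is a boundary terminal of $M$ that is not heavy. Since $M$ has fewer than $k$ boundary terminals,
$$\sum_{e\text{ inside }M}x_e\hat c(e)\le\beta+k\cdot\frac{\rho^4\beta}{k}\le2\rho^4\beta\ .\tag{8}$$

For $0\le\theta\le\Delta$ let $A_\theta=\{v:p(v)\le\theta\}$. We claim that $A_\theta\subseteq M$. Otherwise $G_C$ has a path of cost at most $\Delta$ from outside $M$ to $t$. An edge of this path that enters $M$ is not in $I$, by (2). This edge and $\{C\}$ would form a star of density at most $\Delta$, contrary to the assumption.

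So $A_\theta$ is an $rt$-cut. No edge of $I$ enters it in $G_C$, since these edges cost zero there. By (2), $d_I(A_\theta)=\lambda(I)\le\ell+j$. Let $F_\theta$ be the set of edges of $I$ that enter $A_\theta$ in $N$. Applying (2) to $N$ gives $|F_\theta|\le j$.

We apply (6) to $J_{F_\theta}$ and the cut with sink side $A_\theta\cap(B'\cup\{t\})$. The segments that contribute to its capacity end in $A_\theta$, and they are of two kinds.

*Segments that start outside $A_\theta$.* Such a segment $a$, with $X_a>0$, contains an edge $e=uv$ that enters $A_\theta$ in $N$. Its piece avoids $F_\theta$, so $e\notin I$. In particular, $e$ is not reversed. By (5), $e$ is not the first edge of a non-initial segment, and so $u\notin B'$. Thus $\hat c(e)=c(e)$ and $p(u)\le p(v)+\hat c(e)$.

Such an edge enters $A_\theta$ only for $\theta$ in an interval of length at most $\hat c(e)$. Therefore, by (7), the average over $\theta\in[0,\Delta]$ of the capacity of these segments is at most
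$$\frac1\Delta\sum_aX_a\hat c(a)\le\frac{3\Lambda\delta}{\Delta}=\frac{\Lambda}{48\rho}\ .$$
Fix a value of $\theta$ for which their capacity is at most $\Lambda/(48\rho)$.

*Segments that start inside $A_\theta$.* These must be initial segments. By (6) their capacity is at least $\Lambda/(24\rho)$, so their pieces have total mass at least $D/(24\rho)$. Since $r\notin A_\theta$, each of these pieces has an entry edge, whose head lies in $A_\theta\subseteq M$.

By (4) and (8), the pieces whose entry edge also has its tail in $M$ have mass at most $2\rho^4\beta/\delta=D/(48\rho)$. The remaining pieces thus have mass at least $D/(48\rho)$. The entry edge of each of them comes from outside $M$, enters $A_\theta$, and is not in $F_\theta$. Hence it is not in $I$, and so it belongs to $E_C$. By (4), $x(E_C)\ge D/(48\rho)$. ∎

This proves Lemma 2, and with it Theorem 1.

## 4 Lower bounds (Theorem 2)

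A Label Cover instance consists of a bipartite undirected multigraph with sides $U,W$ and edge set $\mathcal E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge. The maps may be partial; an equation that involves an undefined value is false. A labeling $\sigma$ satisfies an edge $e=uv$, with $u\in U$, if $\pi_e(\sigma(u))=\sigma(v)$. The **value** of the instance is the largest fraction of edges satisfied by one labeling, and its size is $N=|\mathcal E||\Sigma|$. We use two known results.

- For every constant $b$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-b}$ [6, Corollary 1.4].
- For every integer $p$, a 3SAT formula of size $n_0$ can be transformed in time $n_0^{O(p)}$ into an instance whose value is $1$ if the formula is satisfiable, and at most $2^{-\Omega(p)}$ otherwise. This follows from the PCP theorem and [19].

### 4.1 A test along a random walk

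Let $m$ be a sufficiently large power of $2$, and put $q=3\log_2m$ and $k=qm+1$. Let $\mathcal H$ be the standard pairwise independent family of functions $\Sigma\to[m]$, given by truncated affine maps over a field of characteristic two. Its size is at least $|\Sigma|$ and polynomial in $m|\Sigma|$.

An **assignment** specifies a list $S_i(e,h)$ of labels from the domain of $\pi_e$, for all $0\le i\le q$, $e\in\mathcal E$ and $h\in\mathcal H$. There are $K=(q+1)|\mathcal E||\mathcal H|$ lists. The **size** of the assignment is their total length.

A random **test** consists of edges $e_0,f_1,e_1,\dots,f_q,e_q$ and independent uniform functions $h_0,\dots,h_q\in\mathcal H$. The edge $e_0$ is uniform in $\mathcal E$. The edge $f_i$ is uniform among the edges at the $U$-end of $e_{i-1}$, and $e_i$ is uniform among the edges at the $W$-end of $f_i$. Each of these edges is then uniform in $\mathcal E$. An assignment **passes** the test if there are $\alpha_i\in S_i(e_i,h_i)$, $0\le i\le q$, with
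$$h_i\big(\pi_{f_i}(\alpha_{i-1})\big)=h_i\big(\pi_{e_i}(\alpha_i)\big)\qquad i=1,\dots,q\ .\tag{9}$$

**Lemma 7.** *If the value is $1$, then some assignment of size $K$ passes all tests. If the value is at most $m^{-7}$, then every assignment of size at most $mK/32$ passes a random test with probability at most $1/2$.*

*Proof.* For the first claim, take a labeling that satisfies all edges, and let $S_i(e,h)$ consist of the label of the $U$-end of $e$.

For the second claim, the expected total length of the $q+1$ tested lists is at most $(q+1)m/32\le qm/16$. Replace every list longer than $m^2$ by the empty list. This lowers the passing probability by at most $q/(16m)$. Now let $s_i(e)=\mathbb E_h|S_i(e,h)|/m$. With probability at least $3/4$,
$$\sum_{i=1}^qs_i(e_i)\le q/4\ .\tag{10}$$

Fix $i$ and $e$, and let $n_h(b)$ be the number of labels $\alpha\in S_i(e,h)$ with $h(\pi_e(\alpha))=b$. Call $\gamma\in\Sigma$ **popular** for $(i,e)$ if $\mathbb E_h\,n_h(h(\gamma))>s_i(e)+1/4$. The set $X$ of popular symbols satisfies
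$$\frac{|X|}4\le\mathbb E_h\sum_b n_h(b)\Big(|X\cap h^{-1}(b)|-\frac{|X|}m\Big)\le m^2\sqrt{|X|}\ .$$
The second inequality is Cauchy–Schwarz: $\sum_b n_h(b)^2\le m^4$, and by pairwise independence the variances of the numbers $|X\cap h^{-1}(b)|$ sum to at most $|X|$. Thus $|X|\le16m^4$.

Call step $i$ **lucky** if $\pi_{f_i}$ maps some label of $S_{i-1}(e_{i-1},h_{i-1})$ to a symbol that is popular for $(i,e_i)$. To bound the probability of this event, we define a random labeling. Each $u\in U$ picks a uniform incident edge $e$, a uniform $h$, and a uniform label in $S_{i-1}(e,h)$. Each $v\in W$ picks a uniform incident edge $e$ and a uniform symbol popular for $(i,e)$. A node whose set is empty takes any label.

Given $f_i$, the edges $e_{i-1}$ and $e_i$ are independent and uniform at the two ends of $f_i$. So the expected fraction of satisfied edges is at least $\Pr[\text{step }i\text{ is lucky}]/(16m^6)$. It follows that step $i$ is lucky with probability at most $16/m$.

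Finally, fix edges of the test that satisfy (10). Let $Z_i$ count the sequences $\alpha_0,\dots,\alpha_i$ from the tested lists that satisfy the first $i$ equations of (9), and in which $\pi_{f_l}(\alpha_{l-1})$ is not popular for $(l,e_l)$ for any $1\le l\le i$. Then $Z_0\le m^2$ and
$$\mathbb E[Z_i\mid h_0,\dots,h_{i-1}]\le\big(s_i(e_i)+1/4\big)Z_{i-1}\ .$$
By (10) and the inequality of arithmetic and geometric means, $\mathbb E Z_q\le m^22^{-q}=1/m$.

If the test is passed and no step is lucky, then $Z_q\ge1$. So the original assignment passes with probability at most $q/(16m)+1/4+16q/m+1/m$, which is at most $1/2$ for large $m$. ∎

### 4.2 The graph

Choose $K|\Sigma|+2$ independent random tests. There are at most $2^{K|\Sigma|}$ assignments. So if the value is at most $m^{-7}$, then with probability at least $3/4$ no assignment of size at most $mK/32$ passes all the chosen tests.

We now build an instance of our problem. Edges cost zero unless a cost is stated.

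- Create $k$ non-terminals $a_1,\dots,a_k$, each with an edge from $r$.
- For each $(i,e,h)$ and $b\in[m]$, create a terminal $z(i,e,h,b)$ with edges from $a_1,\dots,a_k$.
- For each $(i,e,h)$ and each $\alpha$ in the domain of $\pi_e$, create a non-terminal $v(i,e,h,\alpha)$. Its only entering edge comes from $z(i,e,h,h(\pi_e(\alpha)))$ and costs $1$.

Sets of unit cost edges correspond to assignments, and cost equals size. The terminals $z$ already have $k$ internally disjoint paths of cost zero.

For each chosen test, abbreviate $z_i(b)=z(i,e_i,h_i,b)$ and $v_i(\alpha)=v(i,e_i,h_i,\alpha)$, and add the following.

- Create a terminal $t$ and a set $Y$ of $k$ terminals, namely $y^*$ and $y_i(b)$ for $1\le i\le q$, $b\in[m]$.
- Add edges from each node of $Y$ to $t$ and to all other nodes of $Y$.
- For $1\le i\le q$, add the edges $z_i(b)\to y_i(b)$ for all $b$, and the edges $v_{i-1}(\alpha)\to y_i(h_i(\pi_{f_i}(\alpha)))$ for all $\alpha$ for which both ends are defined.
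- Add the edges $v_q(\alpha)\to y^*$.

This graph is simple, and each of its edges has an end in $T\cup\{r\}$. Its size is polynomial in $N$ and $m$.

Suppose that $r$ is joined to $l$ nodes of $Y$ by paths that share only $r$ and meet $Y$ only at their last nodes. These paths extend to $l$ internally disjoint paths to any given node of $Y\cup\{t\}$. The zero cost edges contain such paths to the $k-1$ nodes $y_i(b)$, so we may take $k_0=k-1$.

**Lemma 8.** *The zero cost edges together with the edges of an assignment form a feasible solution if and only if the assignment passes all the chosen tests.*

*Proof.* Fix a test, and suppose that $\alpha_0,\dots,\alpha_q$ are list elements that satisfy (9). Put $b_i=h_i(\pi_{e_i}(\alpha_i))$. Use the paths
$$z_{i-1}(b_{i-1})\to v_{i-1}(\alpha_{i-1})\to y_i(b_i)\quad(1\le i\le q),\qquad z_q(b_q)\to v_q(\alpha_q)\to y^*,$$
and the edges $z_i(b)\to y_i(b)$ for $1\le i\le q$, $b\ne b_i$. These $k$ paths are node disjoint. Join them to $r$ through distinct nodes among $a_1,\dots,a_k$. By the observation above, every terminal of the test gets $k$ internally disjoint paths.

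Conversely, suppose that there are $k$ internally disjoint $rt$-paths. Each reaches $t$ from $Y$, and $|Y|=k$. So each path contains exactly one node of $Y$, and enters it from outside $Y$.

The path through $y^*$ arrives from some $v_q(\alpha_q)$. Hence $\alpha_q\in S_q(e_q,h_q)$, and this path uses $z_q(b_q)$, where $b_q=h_q(\pi_{e_q}(\alpha_q))$. The path through $y_q(b_q)$ cannot use $z_q(b_q)$ as well. So it arrives from some $v_{q-1}(\alpha_{q-1})$ with $h_q(\pi_{f_q}(\alpha_{q-1}))=b_q$. Continuing downwards, we obtain list elements $\alpha_q,\dots,\alpha_0$ that satisfy (9). ∎

### 4.3 Proof of Theorem 2

By Lemmas 7 and 8, value $1$ gives optimum at most $K$. Value at most $m^{-7}$ gives, with probability at least $3/4$, an instance with no feasible solution of cost at most $mK/32$. (The instance may be infeasible, which can be checked in polynomial time.) Since $k\le4m\log_2k$, the gap $m/32$ is at least $k/(200\ln k)$.

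For part 1, choose $m$ so that $k=\Theta(\ln^aN)$, and apply [6] with $b=7a+1$. Here $\ln n=\Theta(\ln N)$, so $k=\Theta(\ln^an)$.

For part 2, apply [19] with $p=\lceil\ln^{2/\epsilon}n_0\rceil$, and take $m=2^{\Theta(p)}$ such that $m^{-7}$ is at least the soundness bound. Then $\ln k=\Theta(p)$ and $\ln n=O(p^{1+\epsilon/2})$. So the reduction takes quasi-polynomial time, and $k\ge2^{\ln^{1-\epsilon}n}$ for large $n_0$.

For part 3, let $d=m^{14}$. Take the complete bipartite graph with $d$ nodes on each side, an alphabet of size $d$, and independent random bijections $\pi_e$. A fixed labeling satisfies at least $d^{3/2}$ edges with probability at most $(e/\sqrt d)^{d^{3/2}}<d^{-2d}$. There are $d^{2d}$ labelings, so some choice of bijections has value at most $d^{-1/2}=m^{-7}$. For some choice of tests the optimum then exceeds $mK/32$, and $n=k^{O(1)}$.

Put $x_e=1/d$ on the unit cost edges and $x_e=1$ on all others, so that $c\cdot x=K$. Fix a test. Each label $\alpha_0$ extends, by $\alpha_i=\pi_{e_i}^{-1}(\pi_{f_i}(\alpha_{i-1}))$, to a sequence that satisfies (9). By the proof of Lemma 8, this sequence gives $k$ internally disjoint paths to any terminal of the test. If $\alpha_0$ is uniform, then so is each $\alpha_i$. The average of these path systems is therefore a flow of value $k$ bounded by $x$ in the split graph. Hence $x$ is feasible for (1), and $\tau\le K$. ∎
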